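\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}

\newcommand\A{\mathbb A}
\newcommand\C{\mathbb C}
\newcommand\E{\mathbb E}
\newcommand\F{\mathbb F}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\CX{\mathcal X}
\newcommand\scrH{\mathscr H}
\newcommand\g{\mathbf g}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prob}{Prob}
\renewcommand{\labelenumi}{$\roman{enumi})$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{main}[theorem]{Theorem (Main)}
\newtheorem{corolmain}[theorem]{Corollary (Main)}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{remark}
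\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofclaim}{\noindent\textbf{Proof of the Claim.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title[VC-density is undecidable]{Krull Dimension, Growth Functions and the Undecidability of VC-Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pardo and Sebasti\'an deduced from Heintz's Erzeugungsgrad that the growth function of a constructible family of classifiers is bounded by a polynomial whose degree is the Krull dimension of the parameter set. The true exponent, called the VC-density, may be smaller. We prove that no algorithm determines it. From a Diophantine equation we compute an algebraic family over $\C$ or $\R$, with coefficients in $\Z[\pi]$, whose VC-density is an integer if and only if the equation has no solution. The same holds over algebraically closed fields of positive characteristic and transcendence degree at least two. The main tool is an entropy inequality for incidences of points and lines over a valued field. It forces nearly extremal samples to encode integers and their products.
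\end{abstract}

\maketitle

\section{Introduction}

Pardo and Sebasti\'an \cite{PS} conjectured that the learning-theoretic dimensions of a constructible family of classifiers are tied to the Krull dimension of its parameters. Let $\scrH(V,\Omega)$ be the family of fibres of a constructible set $V$ over a constructible parameter set $\Omega$. Using the Erzeugungsgrad of Heintz \cite{Heintz}, they proved that its growth function satisfies
$$G(\scrH(V,\Omega),m)\leq \deg_{\rm lci}(\Omega)\,(1+m\grad(V))^{\dim(\Omega)}$$
in every characteristic. They single out the exponent as the essential part of such a bound. This suggests a sharp form of their conjecture: \emph{can the true exponent of the growth function be calculated from the geometry of the family, for instance from the dimensions and degrees of varieties attached to it?}

The true exponent is the \emph{VC-density}, studied systematically by Aschenbrenner, Dolich, Haskell, Macpherson and Starchenko \cite{ADHMS}. There are reasons to hope for a positive answer. Each value $G(\scrH,m)$ can be computed by quantifier elimination. Basit and Tran \cite{BT} proved that the density of a semilinear family is always an integer. The standard fractional example, with density $4/3$, is evaluated exactly by the Szemer\'edi--Trotter Theorem \cite{ADHMS}. Some particular densities are known to be hard to find, since one of them is the exponent in the unit distance problem \cite{BT}. However, we know of no earlier result that rules out a general method.

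We show that there is no such method. Over $\C$ and over $\R$, it is undecidable whether the VC-density of an algebraic family is an integer.

The mechanism is the following. Let $t$ be transcendental, and consider the polynomials in $t$ of degree less than $r$ with integer coefficients of size at most $m^b$. There are about $m^{rb}$ of them. Adding this set to its dilate by $t$ raises the exponent by $b$. Adding products with integers of size $m^{b'}$ raises it by $rb'$. Thus the exponents of a few finite sets display an integer $r$ and two of its multiples. Our main task is a converse for arbitrary finite sets that satisfy such relations only statistically, with constants independent of $r$. It allows us to encode Hilbert's Tenth Problem.

Valuations were applied to incidence bounds by Bays and Martin \cite{BM} and by Tartarotti \cite{Tar}. They obtain power savings, whereas we need an inequality that is exact on the sets above. We use the entropy calculus of Ruzsa \cite{Ruzsa} and Tao \cite{Tao}, and we split entropy over scales in the spirit of Hochman \cite{Hochman}. Hatami and Norin \cite{HN} reduced Hilbert's Tenth Problem to inequalities between graph homomorphism densities, and our use of a penalty to force integer values has the same role as theirs. Undecidability is also known for conditional information inequalities \cite{KY,Li}. Those results do not concern growth exponents of algebraic families, and we do not use them.

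\subsection{Summary of the manuscript}

Let $K$ be a field. Given $\Omega\subseteq\A^N(K)$ and $V\subseteq \A^N(K)\times\A^n(K)$, let $\scrH(V,\Omega)$ be the class of characteristic functions of the sets $\{x:(\omega,x)\in V\}$, for $\omega\in\Omega$.

\begin{definition}[{\bf Growth function, VC-density}]
The growth function $G(\scrH,m)$ is the largest number of distinct restrictions of members of $\scrH$ to a set of $m$ points. The VC-density of $\scrH$ is
$$\vc(\scrH):=\limsup_{m\to\infty}\frac{\log G(\scrH,m)}{\log m}.$$
\end{definition}

\begin{definition}[{\bf Admissible field}]
A field $K$ with two distinguished elements $\varpi,t$ is admissible in either of the following cases:
\begin{enumerate}
\item $K$ has characteristic $0$, $\varpi=2$, and $t$ is transcendental over $\Q$;
\item $K$ contains $\overline{\F_p}$, and $\varpi,t$ are algebraically independent over $\F_p$.
\end{enumerate}
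\end{definition}

Thus $\R$ and $\C$ are admissible with $t=\pi$, and every uncountable algebraically closed field is admissible for a suitable choice of $\varpi,t$. For $q\in\Z[T_1,\ldots,T_l]$, let $\mu(q)$ be the least value of $\max_i x_i$ over the zeros of $q$ in positive integers. We put $\mu(q)=\infty$ if there are none.

\begin{main}\label{main:thm}
Let $K$ be an admissible field. There is an algorithm that, given $q\in\Z[T_1,\ldots,T_l]$, outputs an integer $\nu$ and equations with coefficients in $\Z[\varpi,t]$ for algebraic sets $V,\Omega$, such that $\scrH=\scrH(V,\Omega)$ satisfies:
\begin{enumerate}
\item If $q$ has no zero in positive integers, then $G(\scrH,m)=m^{\nu+o(1)}$.
\item Otherwise, $\nu<\vc(\scrH)\leq \nu+\dfrac1{2\mu(q)}$.
\end{enumerate}
The equations of $\Omega$ have degree at most $2$, and every set in the family is finite.
\end{main}

\begin{corolmain}\label{main:cor}
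For algebraic families with coefficients in $\Z[\varpi,t]$ over an admissible field:
\begin{enumerate}
\item It is undecidable whether the VC-density is an integer, and whether it is at most a given integer. The families of integer VC-density are not even recursively enumerable.
\item No algorithm assigns to each family a positive rational number that bounds the distance from its VC-density to $\Z$ from below whenever this distance is non-zero.
\end{enumerate}
\end{corolmain}

The proof uses the transcendental coefficients in an essential way, and the dimension of $\Omega$ grows with $q$. We do not settle the problem for families defined over $\Q$ or $\F_p$, nor in fixed dimension.

Section \ref{basic:sec} fixes the notation. Section \ref{inc:sec} proves the entropy inequality, Theorem \ref{rows:thm}. Section \ref{dio:sec} turns a Diophantine equation into the problem of counting points of a variety on Cartesian products. Section \ref{vc:sec} turns that problem into a growth function. Besides standard facts on entropy and valuations, we use two external results: the complex Szemer\'edi--Trotter Theorem and the unsolvability of Hilbert's Tenth Problem.

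\section{Basic notions of entropy and valuations}\label{basic:sec}

\subsection{Entropy and Ruzsa distance}

All random variables take finitely many values. We write $H$ for Shannon entropy, with natural logarithms, and $I$ for mutual information. We put $\iota(U|S):=-\log p(U|S)$, so that $\E\,\iota(U|S)=H(U|S)$. The variable $U$ conditioned on $S=\sigma$ is denoted by $U_\sigma$. A prime on a random variable denotes an independent copy.

The Ruzsa distance between two random elements of $K$ is
$$d(U_1;U_2):=H(U_1-U_2)-\tfrac12H(U_1)-\tfrac12H(U_2),$$
computed with independent versions. It is symmetric, satisfies the triangle inequality, and is at least $\frac12|H(U_1)-H(U_2)|$ (cf. \cite{Ruzsa,Tao}). For $\tau\in K^\times$ we put
$$d_\tau(U|S):=H(U-\tau U'|S,S')-H(U|S)=\E\, d(U_\sigma;\tau U_{\sigma'}),$$
where $\sigma,\sigma'$ are independent values of $S$.

We measure fluctuations with the convex function $\psi(x):=\sqrt{1+x^2}-1$. It is comparable to $\min(|x|,x^2)$, and $\psi(x+y)\leq2\psi(x)+2\psi(y)$.

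\begin{lemma}\label{flat:lem}
The following hold with absolute implied constants:
\begin{enumerate}
\item If $\ell$ is a real random variable and $\E e^{-\ell}\leq1$, then $\E\psi(\ell)=O(\E\ell)$.
\item $\E\psi\big(\iota(U|S)-H(U|S)\big)=O(d_1(U|S))$.
\item $\E|H(U_\sigma)-H(U|S)|\leq2d_1(U|S)$.
\item For any coupling $(\sigma_1,\sigma_2)$ of two copies of $S$, we have $\E\, d(U_{\sigma_1};\tau U_{\sigma_2})\leq d_\tau(U|S)+d_1(U|S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $i)$ follows from $\psi(x)=O(x-1+e^{-x})$. It applies to $\ell=\iota(U-U'|S,S')-\iota(U|S)$, whose mean is $d_1(U|S)$. It also applies with $\iota(U'|S')$ in place of $\iota(U|S)$. Hence $\E\psi(\iota(U|S)-\iota(U'|S'))=O(d_1(U|S))$, and Jensen's Inequality gives $ii)$. Similarly, $iii)$ follows from $\E|H(U_\sigma)-H(U_{\sigma'})|\leq 2d_1(U|S)$. For $iv)$, apply the triangle inequality through $\tau U_{\sigma'}$, with $\sigma'$ independent of $(\sigma_1,\sigma_2)$.
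\end{proof}

\subsection{Profiles and chains}

Let $v$ be a valuation on $K$ with value group $\Gamma$. For $\alpha\in\Gamma$, put $K_{\geq\alpha}:=\{x:v(x)\geq\alpha\}$ and $K_{>\alpha}:=\{x:v(x)>\alpha\}$. Let $U_{<\alpha}$ be the class of $U$ modulo $K_{\geq\alpha}$, and let $U_{\leq\alpha}$ be its class modulo $K_{>\alpha}$. For $f:\Gamma\to\R$ of finite support, we write $\|f\|:=\sum_\alpha|f(\alpha)|$.

\begin{definition}[{\bf Profile}]
The profile of $U$ given $S$ is the function $h_{U|S}(\alpha):=H(U_{\leq\alpha}\,|\,U_{<\alpha},S)$. We omit $S$ when it is constant.
\end{definition}

The profile vanishes outside the finitely many valuations of differences of values of $U$. Further conditioning can only decrease it. For any function $F(S)$ with values in $K$ and any $\tau\in K^\times$, we have
\begin{equation}\label{profile:eq}
\|h_{U|S}\|=H(U|S),\qquad h_{\tau U+F(S)|S}(\alpha)=h_{U|S}(\alpha-v(\tau)).
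\end{equation}
The first identity is the chain rule. A \emph{chain} in $\Gamma^2$ is a finite set that is totally ordered by the coordinatewise order. The sums $\alpha+\beta$ of the members $(\alpha,\beta)$ of a chain are distinct.

\begin{lemma}\label{chain:lem}
Let $f_1,f_2:\Gamma\to\R_{\geq0}$ have finite support and maxima $F_1,F_2>0$.
\begin{enumerate}
\item For $\gamma\neq0$, we have $\sum_\alpha\max(f_1(\alpha),f_1(\alpha-\gamma))\geq\|f_1\|+F_1$.
\item Some chain in $\supp f_1\times\supp f_2$ satisfies
$$\sum_{(\alpha,\beta)}\min\left(\frac{f_1(\alpha)}{F_1},\frac{f_2(\beta)}{F_2}\right)=\frac{\|f_1\|}{F_1}+\frac{\|f_2\|}{F_2}-1.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha_0,\beta_0$ be points where the maxima are attained. The differences $f_1(\alpha-\gamma)-f_1(\alpha)$ at $\alpha=\alpha_0+j\gamma$, $j\geq1$, add up to $F_1$. This gives $i)$.

Part $ii)$ is a form of the level-set argument of Henstock and Macbeath \cite{HM}. Normalize $F_1=F_2=1$ and start with the chain $\{(\alpha_0,\beta_0)\}$. Insert the other elements of the two supports in decreasing order of value. To insert $\alpha$, pair it with the second coordinate of the last member whose first coordinate is less than $\alpha$, or of the first member if there is no such member. The result is a chain. The partner of $\alpha$ was inserted earlier, so the new term equals $f_1(\alpha)$. Elements $\beta$ are inserted symmetrically.
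\end{proof}

\section{Entropy of incidences over a valued field}\label{inc:sec}

\subsection{Basic definitions and an inequality valid over every field}

Let $\g=(X,Y,Z)$ be a random element of $K^3$. Put
$$W:=Z+XY,\qquad P:=(X,W),\qquad L:=(Y,Z).$$
Thus $P$ is a point on the line $L$ with slope $Y$ and intercept $Z$. Define
\begin{align*}
c&:=H(Z|X,Y),\\
\delta&:=I(P;L)-c=I(X;L)+I(Y;W|X),\\
D&:=\delta+d_1(Z|X,Y).
\end{align*}
Both $I(X;L)$ and $I(Y;P)$ are at most $\delta$. For a finite set $T\subseteq K^\times$ containing $1$, define also
$$e_X:=\sum_{\tau\in T}\big(H(X-\tau X')-H(X|L)\big),\qquad e_Y:=\sum_{\tau\in T}\big(H(Y-\tau Y')-H(Y|P)\big).$$
The summands of $e_X$ equal $d(X;\tau X)+I(X;L)$, so they are non-negative. The substitution $(X,Y,Z)\mapsto(Y,X,-W)$ exchanges $e_X$ and $e_Y$ and preserves $c$, $\delta$ and $D$.

\begin{definition}
Let $\varphi:\R_{\geq0}^2\to\R_{\geq0}$ be non-decreasing in each variable. We say that $(K,T)$ satisfies the $\varphi$-inequality with constant $C$ if
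$$\varphi\big(H(X)-Ce_X,\;H(Y)-Ce_Y\big)\leq c+CD$$
for every random triple for which both arguments are positive.
\end{definition}

The inequality has no additive constant. This is essential, since we shall sum it over an unbounded number of scales.

\begin{proposition}\label{base:prop}
For every field $K$, the pair $(K,\{1\})$ satisfies the $\max$-inequality with an absolute constant.
\end{proposition}

\begin{proof}
Let $\tilde L$ be a copy of $L$ that is conditionally independent of $L$ given $P$. Let $\mathcal E$ be the event $L\neq\tilde L$. Its probability is $\rho=\E(1-p(Y|P))$.

\begin{claim}
If $C$ is large enough and $H(Y)>Ce_Y$, then $\rho$ is bounded below by a positive absolute constant.
\end{claim}

\begin{proofclaim}
Put $\iota:=\iota(Y|P)$ and $b:=\E\iota>(C-1)e_Y$. Since $d_1(Y|P)\leq e_Y$, Lemma \ref{flat:lem} gives $\E\psi(\iota-b)=O(b/C)$.

An atom of mass $x>1/2$ contributes at most $1-x$ to the entropy of a distribution, while the other atoms contribute at least $(1-x)\log2$. Hence $b=O(\E[\iota\,1_{\iota\geq\log2}])$. If $b\leq1/4$, the right-hand side is $O(\E\psi(\iota-b))$, which is impossible for large $C$. So $b>1/4$. Markov's Inequality now gives $\Prob[\iota<b/2]\leq1/2$ for large $C$. Therefore $\rho=\E(1-e^{-\iota})\geq(1-e^{-1/8})/2$.
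\end{proofclaim}

\begin{claim}
$\rho\,(H(X|Y)-c)\leq O(e_X+D)$.
\end{claim}

\begin{proofclaim}
Put $\ell:=\log\big(p(\tilde L)/p(\tilde L|L)\big)$. On $\mathcal E$ the two slopes differ, so $\E[1_{\mathcal E}e^\ell]\leq\rho_0:=1-\sum_yp(y)^2$. By $\ell\leq e^\ell-1$ and Pinsker's Inequality,
\begin{equation}\label{pinsker:eq}
\E[1_{\mathcal E}\ell]\leq\rho_0-\rho=\E\sum_y\big(p(y|P)-p(y)\big)^2\leq2I(Y;P)\leq2\delta.
\end{equation}
Two distinct lines meet at most once. So on $\mathcal E$ we have $\ell=\iota(P|L)+\iota(\tilde L|P)-\iota(\tilde L)$. By the symmetry between $L$ and $\tilde L$,
$$\E[1_{\mathcal E}\ell]=\E\big[(1-p(Y|P))\,(\iota(P|L)+\iota(L|P)-\iota(L))\big].$$
Put $j_1:=\iota(X|Y)-\iota(X|L)=\iota(Z|Y)-\iota(Z|X,Y)$ and $j_2:=\iota(Y)-\iota(Y|P)$. The second factor above equals $H(X|Y)-c+\xi$, where
$$\xi:=\big(\iota(X|Y)-H(X|Y)\big)-\big(\iota(Z|X,Y)-c\big)-2j_1-j_2.$$
For $i=1,2$ we have $\E e^{-j_i}\leq1$, $\E[j_i|Y]\geq0$ and $\E j_i\leq\delta$. Also $d_1(X|Y)\leq e_X$. By Lemma \ref{flat:lem}, each of $\E\psi(j_2)$, $\E\psi(\xi)$ and $\E\big|\E[\xi|Y]\big|$ is $O(e_X+D)$.

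The last of these bounds gives $|\E[(1-p(Y))\xi]|=O(e_X+D)$. Moreover,
$$|p(Y)-p(Y|P)|\,|\xi|\leq\min(1,|j_2|)\,|\xi|=O(\psi(j_2)+\psi(\xi)).$$
Thus $\E[1_{\mathcal E}\ell]=\rho\,(H(X|Y)-c)+O(e_X+D)$, and the claim follows from (\ref{pinsker:eq}).
\end{proofclaim}

As $H(X|Y)\geq H(X)-e_X$, the two claims give $H(X)-Ce_X\leq c+CD$ for large $C$. The inequality for $Y$ follows by symmetry.
\end{proof}

\subsection{Lifting an inequality from the residue field}

\begin{proposition}\label{lift:prop}
Let $v$ be a valuation on $K$ with residue field $k$. Let $T\ni1$ be a finite set of units, with set of residues $\bar T$. Assume that $(k,\bar T)$ satisfies the $\varphi$-inequality with constant $C$. Then there is $C^*$, depending only on $C$ and $\sharp(T)$, with the following property. For every random triple in $K^3$ there are functions $0\leq f_X\leq h_{X|L}$ and $0\leq f_Y\leq h_{Y|P}$ such that
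$$\|f_X\|\geq H(X)-C^*e_X,\qquad\|f_Y\|\geq H(Y)-C^*e_Y,$$
and every chain in $\supp f_X\times\supp f_Y$ satisfies
$$\sum_{(\alpha,\beta)}\varphi(f_X(\alpha),f_Y(\beta))\leq c+C^*D.$$
\end{proposition}

\begin{proof}
Give $K^3$ the Heisenberg group law
$$(x_1,y_1,z_1)(x_2,y_2,z_2):=(x_1+x_2,\;y_1+y_2,\;z_1+z_2-x_1y_2).$$
Two elements have the same $L$ exactly when they differ by a right factor $(x,0,0)$. For $P$ the factor is $(0,y,0)$, and for $(X,Y)$ it is $(0,0,z)$.

A \emph{box} is a set $N=M_1\times M_2\times M_3$, where the $M_i\subseteq K$ are modules over the valuation ring and $M_1M_2\subseteq M_3$. Every box is a subgroup. Regarding the coset $\g N$ as a random variable, put
$$\Psi(N):=H(\g|\g N)-H(\g|\g N,L)-H(\g|\g N,P)-H(\g|\g N,X,Y).$$
Then $\Psi(K^3)=\delta$ and $\Psi(\{0\})=0$. For boxes $N^*\subseteq N$, with $S:=\g N$ and $S^*:=\g N^*$, the chain rule gives
\begin{equation}\label{drop:eq}
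\Psi(N)-\Psi(N^*)=H(S^*|S)-H(S^*|S,L)-H(S^*|S,P)-H(S^*|S,X,Y).
\end{equation}
The next claim is a version of the fact that public communication does not increase mutual information (cf. \cite{AC,Maurer}).

\begin{claim}
$\Psi(N^*)\leq\Psi(N)$.
\end{claim}

\begin{proofclaim}
Shrink $M_1$, then $M_2$, then $M_3$; the intermediate sets are boxes. In the first step, $S^*$ is determined by $(S,P)$ and by $(S,X,Y)$. In the second, it is determined by $(S,L)$ and by $(S,X,Y)$. In the third, it is determined by $(S,L)$ and by $(S,P)$. Each time two of the subtracted terms in (\ref{drop:eq}) vanish, and the remaining one is at most $H(S^*|S)$.
\end{proofclaim}

Fix $(\alpha,\beta)\in\Gamma^2$. Put $\gamma:=\alpha+\beta$, $N:=K_{\geq\alpha}\times K_{\geq\beta}\times K_{\geq\gamma}$ and $S:=\g N$. Choose a representative $\g_0=(x_0,y_0,z_0)$ of each coset, and elements $a,b\in K$ of valuations $\alpha,\beta$. We have
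$$\g_0^{-1}\g=(X-x_0,\;Y-y_0,\;Z-z_0+x_0(Y-y_0)).$$
Divide these coordinates by $a$, $b$ and $ab$, and take residues. This operation is a homomorphism $N\to k^3$, and it produces the \emph{local triple} $(\bar X,\bar Y,\bar Z)$. Its line $\bar L$ is a function of $(S,L)$. Its point $\bar P$ is a function of $(S,P)$, because $\bar W$ is the residue of $(W-z_0-Xy_0)/(ab)$.

Given $L$, the coset $S$ carries the same information as $X_{<\alpha}$. Given $P$, it carries that of $Y_{<\beta}$, and given $(X,Y)$, that of $Z_{<\gamma}$. Writing $h:=h_{Z|X,Y}$, we obtain
\begin{equation}\label{local:eq}
H(\bar X|S,L)=h_{X|L}(\alpha),\quad H(\bar Y|S,P)=h_{Y|P}(\beta),\quad H(\bar Z|S,X,Y)=h(\gamma).
\end{equation}
Let $\bar c,\bar\delta,\bar D,\bar e_X,\bar e_Y$ be the quantities attached to the local triple conditioned on $S=\sigma$. They are functions of $\sigma$. With $R:=(\bar X,\bar Y,S)$, put
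$$\eta(\alpha,\beta):=I(\bar P;\bar L|S)-h(\gamma)=\E\bar\delta+\big(H(\bar Z|R)-h(\gamma)\big).$$
Both terms on the right are non-negative.

\begin{claim}\label{sum:claim}
The sum of $\eta(\alpha,\beta)$ over any chain is at most $\delta$.
\end{claim}

\begin{proofclaim}
Suppose that $(\alpha,\beta)$ is the last member, or that the next member has a larger first coordinate. Put $N^*:=K_{>\alpha}\times K_{\geq\beta}\times K_{>\gamma}$. This box contains the box of the next member, and it is the preimage of $0\times k\times0$ in $N$. So, given $S$, the coset $S^*$ is equivalent to $\bar P$. By (\ref{drop:eq}) and (\ref{local:eq}),
$$\Psi(N)-\Psi(N^*)=I(\bar P;L|S)-h(\gamma)\geq\eta(\alpha,\beta).$$
If only the second coordinate increases, argue in the same way with $K_{\geq\alpha}\times K_{>\beta}\times K_{>\gamma}$ and $\bar L$. Summing these drops of the monotone function $\Psi$ proves the claim.
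\end{proofclaim}

We next distribute the other errors over $\Gamma$. Put
$$\epsilon_X:=\sum_{\tau\in T}(h_{X-\tau X'}-h_{X|L}),\qquad\zeta:=h_{Z-Z'|X,Y,X',Y'}-h,$$
and define $\epsilon_Y$ in the same way as $\epsilon_X$. By (\ref{profile:eq}), we have $h_{X-\tau X'}\geq h_X\geq h_{X|L}$ and $\zeta\geq0$. Hence $\|\epsilon_X\|=e_X$, $\|\epsilon_Y\|=e_Y$ and $\|\zeta\|=d_1(Z|X,Y)$.

\begin{claim}
For some $C_1$ depending only on $C$ and $\sharp(T)$,
\begin{align*}
\E\big[(h_{X|L}(\alpha)-H(\bar X_\sigma))_++C\bar e_X\big]&\leq C_1\epsilon_X(\alpha),\\
\E\big[(h_{Y|P}(\beta)-H(\bar Y_\sigma))_++C\bar e_Y\big]&\leq C_1\epsilon_Y(\beta),\\
\E\big[(\bar c-h(\gamma))_++C\bar D\big]&\leq C_1\big(\eta(\alpha,\beta)+\zeta(\gamma)\big).
\end{align*}
\end{claim}

\begin{proofclaim}
Since $S$ determines $X_{<\alpha}$, we have
$$h_{X|L}(\alpha)\leq H(\bar X|S,\bar L)\leq H(\bar X|S)\leq h_X(\alpha),\qquad H(\bar X-\bar\tau\bar X'|S,S')\leq h_{X-\tau X'}(\alpha).$$
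So $I(\bar X;\bar L|S)$ and all the $d_{\bar\tau}(\bar X|S)$ are at most $\epsilon_X(\alpha)$. The first inequality follows from parts $iii)$ and $iv)$ of Lemma \ref{flat:lem}, with $\sigma_1=\sigma_2$. The second is proved in the same way.

For the third, note that $I(\bar Z;X,Y|R)=H(\bar Z|R)-h(\gamma)$. Therefore
\begin{align*}
H(\bar Z-\bar Z'|R,R')&\leq H(\bar Z-\bar Z'|S,X,Y,S',X',Y')+2\big(H(\bar Z|R)-h(\gamma)\big)\\
&\leq h(\gamma)+\zeta(\gamma)+2\big(H(\bar Z|R)-h(\gamma)\big).
\end{align*}
It follows that $d_1(\bar Z|R)\leq\zeta(\gamma)+\eta(\alpha,\beta)$. Part $iii)$ of the lemma bounds $\E|\bar c-H(\bar Z|R)|$ by $2d_1(\bar Z|R)$. Part $iv)$, for two copies of $R$ that are conditionally independent given $S$, bounds $\E(\bar D-\bar\delta)$ by the same quantity. The definition of $\eta$ completes the proof.
\end{proofclaim}

Put $f_X:=(h_{X|L}-4C_1\epsilon_X)_+$ and $f_Y:=(h_{Y|P}-4C_1\epsilon_Y)_+$. Their norms satisfy the required bounds with $C^*:=4C_1+1$.

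Let $(\alpha,\beta)\in\supp f_X\times\supp f_Y$. By Markov's Inequality, there is a value $\sigma$ at which each of the three random variables in the last claim is at most four times the bound for its mean. At this value,
$$H(\bar X_\sigma)-C\bar e_X\geq f_X(\alpha)>0,\qquad H(\bar Y_\sigma)-C\bar e_Y\geq f_Y(\beta)>0.$$
The $\varphi$-inequality in $k$ gives
$$\varphi(f_X(\alpha),f_Y(\beta))\leq\bar c+C\bar D\leq h(\gamma)+4C_1\big(\eta(\alpha,\beta)+\zeta(\gamma)\big).$$
Sum this over the chain. The values $\gamma$ are distinct and $\|h\|=c$, so Claim \ref{sum:claim} yields the bound $c+4C_1D$.
\end{proof}

\subsection{The inequality over an admissible field}

We apply Proposition \ref{lift:prop} twice.

\begin{corollary}\label{sum:cor}
If a field $k$ has a valuation that is positive at $\varpi\in k^\times$, then $(k,\{1,\varpi\})$ satisfies the $\varphi$-inequality for $\varphi(x,y)=x+y$, with an absolute constant.
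\end{corollary}

\begin{proof}
Apply Propositions \ref{base:prop} and \ref{lift:prop} with $T=\{1\}$. The errors for $\{1\}$ are at most the errors $e_X,e_Y$ for $\{1,\varpi\}$. If $H(X)>(C^*+1)e_X$ and $H(Y)>(C^*+1)e_Y$, then $f_X,f_Y$ have positive maxima $F_1,F_2$.

The profile $h_{X-\varpi X'}$ dominates both $h_{X|L}$ and its translate by $v(\varpi)$. By Lemma \ref{chain:lem} $i)$, it follows that $F_1\leq\max h_{X|L}\leq e_X$. Likewise $F_2\leq e_Y$. For the chain of Lemma \ref{chain:lem} $ii)$ we obtain
$$c+C^*D\geq\max(F_1,F_2)\left(\frac{\|f_X\|}{F_1}+\frac{\|f_Y\|}{F_2}-1\right)\geq\|f_X\|+\|f_Y\|-e_X-e_Y.$$
This proves the inequality with constant $C^*+1$.
\end{proof}

From now on $K$ is admissible. Let $k_0$ be $\Q$ or $\F_p(\varpi)$, according to the characteristic. By Chevalley's extension theorem, the $t$-adic valuation of $k_0(t)$ extends to a valuation $v$ of $K$, and all profiles will refer to $v$. The residue field of $v$ contains $k_0$, so it carries an extension of the $\varpi$-adic valuation. Corollary \ref{sum:cor} and Proposition \ref{lift:prop} therefore give the following statement.

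\begin{theorem}[{\bf Chain inequality}]\label{rows:thm}
Let $T=\{1,\varpi\}$. There is an absolute constant $C$ with the following property. For every random triple in $K^3$ there are functions $0\leq f_X\leq h_X$ and $0\leq f_Y\leq h_Y$ such that $\|h_X-f_X\|\leq Ce_X$, $\|h_Y-f_Y\|\leq Ce_Y$, and every chain in $\supp f_X\times\supp f_Y$ satisfies
$$\sum_{(\alpha,\beta)}\big(f_X(\alpha)+f_Y(\beta)\big)\leq H(Z|X,Y)+CD.$$
\end{theorem}

\section{Diophantine equations and points on Cartesian products}\label{dio:sec}

\subsection{Rank systems}

\begin{definition}[{\bf Rank system}]
A rank system consists of finitely many real unknowns and finitely many constraints of two kinds.
\begin{itemize}
\item A \emph{linear constraint} says that an unknown equals $1$, or another unknown, or the sum of two distinct other unknowns.
\item A \emph{rank constraint} is a list $\mathsf R(z,b,b',y)$ of four unknowns, not necessarily distinct.
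\end{itemize}
An \emph{exact solution} has values in $[0,1]$ and satisfies the linear constraints. For each rank constraint it satisfies either $b=b'=y=0$, or $z=rb$ and $y=rb'$ for some integer $r\geq1$.

For $\varepsilon>0$, an \emph{$\varepsilon$-solution} has values in $[0,2]$ and satisfies the linear constraints up to $\varepsilon$. For each rank constraint there must be an integer $r\geq0$ with
\begin{equation}\label{rank:eq}
z\leq r(b+\varepsilon)+\varepsilon,\qquad r(b'-\varepsilon)\leq y+\varepsilon.
\end{equation}
\end{definition}

The error in (\ref{rank:eq}) is multiplied by $r$, which is unbounded. We deal with this by comparing $\varepsilon$ with the cube of the unit in which the integers are measured.

\begin{lemma}\label{dio:lem}
From $q\in\Z[T_1,\ldots,T_l]$ one can compute a rank system with a distinguished unknown $b_3$ such that:
\begin{enumerate}
\item There is an exact solution with $b_3=0$.
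\item If $\mu(q)<\infty$, there is an exact solution with $b_3>0$.
\item If an $\varepsilon$-solution has $b_3\geq10^4\varepsilon$, then $\mu(q)\leq6/b_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=0$ as an equality of two non-zero polynomials with non-negative coefficients, and name all intermediate results. This gives a system in positive integers $x_i$, among them the original unknowns. Each equation has one of the forms
$$x_i=1,\qquad x_i=x_j,\qquad x_i+x_j=x_k,\qquad x_ix_j=x_k,$$
with distinct indices. Take real unknowns $e,b_1,b_2,b_3$ and $z_i$. Impose $e=1$ and, by means of slack unknowns, $b_3\leq b_2\leq b_1\leq z_i$. Impose also
$$\mathsf R(e,b_1,b_2,b_1),\qquad\mathsf R(e,b_1,b_3,b_2),\qquad\mathsf R(z_i,b_1,b_1,z_i)\ \text{ for all }i.$$
Translate the first three forms of equations into $z_i=b_1$, $z_i=z_j$ and $z_i+z_j=z_k$. Translate $x_ix_j=x_k$ into the pair
$$\mathsf R(z_i,b_1,z_j,z_k),\qquad\mathsf R(z_k,z_j,b_1,z_i).$$
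For $i)$, take $e=1$ and all other unknowns zero. For $ii)$, take $b_1=1/\max_i x_i$, $b_2=b_1^2$, $b_3=b_1^3$ and $z_i=x_ib_1$.

We prove $iii)$. Put $\lambda:=10^{-4}$. The slack constraints give $b_1,b_2\geq b_3/2$, so $\varepsilon\leq2\lambda\min(1,b_1,b_2)$. In the first two rank constraints we have $r\geq(1-2\varepsilon)/(b_1+\varepsilon)\geq0.99/b_1$. Hence $b_2\leq1.1\,b_1^2$ and $b_3\leq1.1\,b_1b_2$. It follows that $\varepsilon\leq2\lambda b_1^3$.

In the other rank constraints we have $b'\geq b_1-\varepsilon$ and $y\leq2$, so $r\leq3/b_1$. For them, (\ref{rank:eq}) gives
$$z\leq rb+\varepsilon_1,\qquad rb'\leq y+\varepsilon_1,\qquad\text{where }\varepsilon_1:=10\lambda b_1^2.$$
In particular, there are integers $1\leq x_i\leq3/b_1\leq6/b_3$ with $|z_i-x_ib_1|\leq\varepsilon_1$. They satisfy the linear equations, because $3\varepsilon_1+\varepsilon<b_1$.

Finally, $(r+2)\varepsilon_1\leq70\lambda b_1<b_1$. So the first constraint of a pair gives $x_i\leq r$ and $rx_j\leq x_k$. The second, with its own integer $r$, gives $x_k\leq rx_j$ and $r\leq x_i$. Thus $x_ix_j=x_k$.
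\end{proof}

\subsection{Counting problems}

\begin{definition}[{\bf Counting problem, cost}]
A counting problem is an algebraic set $\CX\subseteq\prod_a\A^{d_a}(K)$, with finitely many factors, together with positive rational numbers $w_a$ and $\lambda_a$. A \emph{configuration} at scale $m>1$ is a list of non-empty finite sets $A_a\subseteq K^{d_a}$ with $u_a:=\log_m\sharp(A_a)\leq w_a$. With $\eta:=\log_m\sharp(\CX\cap\prod_aA_a)$, its \emph{cost} is
\begin{equation}\label{cost:eq}
\sum_au_a-\eta+\sum_a\lambda_a(w_a-u_a)\in[0,\infty].
\end{equation}
A number is an \emph{attained cost} if it equals (\ref{cost:eq}) for some fixed $u_a\in[0,w_a]$ and $\eta$ with the following property. As $m\to\infty$, there are sets $A_a$ such that, for each fixed $j$,
$$\sharp(A_a)=m^{u_a+o(1)},\qquad\sharp(A_a-jA_a)\leq m^{u_a+o(1)},\qquad\sharp\Big(\CX\cap\prod_aA_a\Big)\geq m^{\eta-o(1)}.$$
Here $jA_a$ is the $j$-fold sumset.
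\end{definition}

\begin{proposition}\label{count:prop}
From $q$ one can compute a rational number $\theta\in(0,1/2]$ and a counting problem with all $w_a\leq1/2$, given by equations of degree at most $2$ over $\Z[\varpi,t]$, such that:
\begin{enumerate}
\item Every configuration has cost at least $\theta-1/(2\mu(q))$.
\item The number $\theta$ is an attained cost. If $\mu(q)<\infty$, so is some smaller number.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from the rank system of Lemma \ref{dio:lem}. For each constraint $\mathsf R(z,b,b',y)$, introduce six new unknowns, which we number $1,\ldots,6$ while discussing that constraint. Impose
\begin{equation}\label{six:eq}
u_1=z,\quad u_2=u_1+b,\quad u_3=b',\quad u_4=b',\quad u_5=u_3+u_4,\quad u_6=u_1+y.
\end{equation}
Next replace each linear constraint $u_k=\sum_{j\in J}u_j$ by $u_k+\bar u=2$ and $\sum_{j\in J}u_j+\bar u=2$, with a new unknown $\bar u$. We now have unknowns $u_i$, $i\in[n]$, and every linear constraint reads $\sum_{i\in J}u_i=w_J$ with $w_J\in\{1,2\}$.

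On $K^{2n}$, with coordinates $X_i,X_i^*$, consider the following polynomial maps $\pi_a$:
\begin{itemize}
\item for each $i$, the four forms $X_i$, $X_i^*$, $X_i-X_i^*$ and $X_i-\varpi X_i^*$;
\item for each rank constraint, the four \emph{tests}
$$X_2+X_1,\qquad X_2+tX_1,\qquad X_5+X_3X_4,\qquad X_6+X_1X_3;$$
\item for each linear constraint $J$, the vector $(X_i)_{i\in J}$.
\end{itemize}
Let $\CX$ be the image of $(\pi_a)_a$. It is a graph over $K^{2n}$, defined by equations of degree at most $2$. Put $w_a:=w_J$ for the vectors and $w_a:=2$ for the other maps. We identify the unknown $u_i$ with the exponent $u_a$ of the map $X_i$, and we write $u_J$ for the exponent of a vector.

Call a \emph{basis} the list of all $X_i,X_i^*$, and also each list obtained from it by one of these changes:
\begin{itemize}
\item replacing $X_i$, or $X_i^*$, by $X_i-\tau X_i^*$, where $\tau\in\{1,\varpi\}$;
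\item replacing the first summand of a test by that test;
\item replacing all $X_i$, $i\in J$, by the vector of the constraint $J$.
\end{itemize}
The maps in a basis $B$ determine the point of $K^{2n}$. Hence $\sum_{a\in B}u_a-\eta\geq0$ in every configuration. Let $\Delta$ be the average of these numbers. Thus $\Delta=\sum_a\rho_au_a-\eta$, where $\rho_a<1$ is the proportion of bases containing $a$.

Let $\kappa\in(0,1]$ be a rational number, to be chosen below. Define $\lambda_a$ as $1-\rho_a$, increased by $1$ for the vectors and by $\kappa$ for the coordinate $X_i$ of the unknown $b_3$. Then (\ref{cost:eq}) equals
\begin{equation}\label{cost2:eq}
\theta+\varepsilon_0-\kappa b_3,\qquad\varepsilon_0:=\Delta+\sum_J(w_J-u_J)\geq0,
\end{equation}
where $\theta:=\sum_a\lambda_aw_a-\sum_Jw_J$ is a positive rational number.

\begin{claim}
One can compute $C\geq1$, independent of $\kappa$, such that the exponents of any configuration with $\varepsilon_0<\varepsilon$ form a $C\varepsilon$-solution of the rank system.
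\end{claim}

\begin{proofclaim}
We divide all entropies and profiles by $\log m$. This is harmless, since Theorem \ref{rows:thm} is homogeneous. Every implied constant below is computable from the rank system and the absolute constant of that theorem.

Each basis satisfies $0\leq\sum_{a\in B}u_a-\eta\leq O(\varepsilon)$. Comparing bases, we find that the four forms of index $i$ have exponent $u_i+O(\varepsilon)$, and so does any test with first summand $X_i$. We also find that the linear constraints hold up to $O(\varepsilon)$, and that $\eta=2\sum_iu_i+O(\varepsilon)$.

\emph{Step 1: making the Ruzsa distances small.} We use the entropy form of the Balog--Szemer\'edi--Gowers argument (cf. \cite{Tao}). Choose a uniform point of $\CX\cap\prod_aA_a$ and put $S:=(X_i-X_i^*)_i$. Then
$$H\big((X_i)_i\,|\,S\big)=\eta-H(S)\geq\sum_iu_i-O(\varepsilon).$$
Fix $i$ and put $u:=u_i$. Let $(U,U^*)$ and $(\tilde U,\tilde U^*)$ be copies of $(X_i,X_i^*)$ that are conditionally independent given $S$. Their joint entropy is at least $H(X_i,X_i^*)+H(X_i|S)\geq3u-O(\varepsilon)$.

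By submodularity, a common function of two variables $R_1,R_2$ has entropy at most $H(R_1)+H(R_2)-H(R_1,R_2)$. The variable $U-\tilde U=U^*-\tilde U^*$ is a common function of $(U,\tilde U)$ and $(U^*,\tilde U^*)$. Hence $H(U-\tilde U)\leq u+O(\varepsilon)$. For $\tau\in\{1,\varpi\}$, the variable $U-\tau\tilde U^*$ is a common function of $(U,\tilde U^*)$ and $(U-\tilde U,\tilde U-\tau\tilde U^*)$. These two pairs determine all four variables, so
$$H(U-\tau\tilde U|S)=H(U-\tau\tilde U^*|S)\leq u+O(\varepsilon).$$
Consequently the non-negative quantity
$$\sum_iu_i-H\big((X_i)_i\big)+\sum_{i,\tau}d(X_i;\tau X_i),$$
computed conditionally on $S=\sigma$, has mean $O(\varepsilon)$. From now on we condition on a value $\sigma$ at which it is $O(\varepsilon)$.

Now $H(X_i)\leq u_i$, and the entropy of $X_i$ given all the other $X_j$ is at least $u_i-O(\varepsilon)$. A test with first summand $X_i$ still has entropy at most $u_i+O(\varepsilon)$. It follows that $e_X,e_Y,D=O(\varepsilon)$ for the triples $(X_3,X_4,X_5)$ and $(X_1,X_3,X_6)$ of each rank constraint. Fix such a constraint. If $b'\leq C\varepsilon$, any large $r$ satisfies (\ref{rank:eq}) with $C\varepsilon$ in place of $\varepsilon$. So assume $b'>C\varepsilon$, with $C$ large.

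\emph{Step 2: the profile of $X_1$ is low.} Put $W_0:=X_2+X_1$ and $W_1:=X_2+tX_1$. Both profiles $h_{W_j}$ dominate $h_{X_2|X_1}$ and have norm at most $u_2+O(\varepsilon)$. Hence $\|\max(h_{W_0},h_{W_1})\|\leq u_2+O(\varepsilon)$. This maximum dominates $h_{X_1|X_2}$ and its translate by $v(t)\neq0$. By Lemma \ref{chain:lem} $i)$ and (\ref{six:eq}), we get $\max h_{X_1|X_2}\leq b+O(\varepsilon)$. Since $\|h_{X_1}-h_{X_1|X_2}\|=O(\varepsilon)$,
\begin{equation}\label{low:eq}
\max h_{X_1}\leq b+O(\varepsilon).
\end{equation}

\emph{Step 3: the profile of $X_3$ is concentrated at one point.} Apply Theorem \ref{rows:thm} to $(X_3,X_4,X_5)$. The two functions have norm $b'+O(\varepsilon)$, and so they have positive maxima $F_1,F_2\leq b'+O(\varepsilon)$. The chain of Lemma \ref{chain:lem} $ii)$ gives
$$2b'+O(\varepsilon)\geq(F_1+F_2)\left(\frac{\|f_X\|}{F_1}+\frac{\|f_Y\|}{F_2}-1\right)\geq4b'-O(\varepsilon)-F_1-F_2.$$
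Thus $F_1\geq b'-O(\varepsilon)$, and some $\beta\in\Gamma$ has $h_{X_3}(\beta)\geq b'-O(\varepsilon)$.

\emph{Step 4: the integer $r$.} Apply Theorem \ref{rows:thm} to $(X_1,X_3,X_6)$, and put $r:=\sharp(\supp f_X)$. By (\ref{low:eq}),
$$z-O(\varepsilon)\leq\|f_X\|\leq r(b+O(\varepsilon)).$$
By Step 3, $f_Y(\beta)\geq b'-O(\varepsilon)>0$. The chain $\supp f_X\times\{\beta\}$ gives
$$\|f_X\|+rf_Y(\beta)\leq z+y+O(\varepsilon).$$
Hence $r(b'-O(\varepsilon))\leq y+O(\varepsilon)$. This proves both inequalities in (\ref{rank:eq}).
\end{proofclaim}

Choose $\kappa:=1/(10^4C)$, with $C$ an integer. If $b_3\leq10^4C\varepsilon_0$, the cost (\ref{cost2:eq}) is at least $\theta$. Otherwise the claim and Lemma \ref{dio:lem} $iii)$ give $b_3\leq6/\mu(q)$. In both cases the cost is at least $\theta-6/\mu(q)$.

\begin{claim}
For every exact solution, $\theta-\kappa b_3$ is an attained cost.
\end{claim}

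\begin{proofclaim}
The solution extends to the new unknowns, with values in $[0,2]$. Let $E(r,b)$ be the set of sums $\sum_{j<r}c_jt^j$. In characteristic $0$, the $c_j$ are integers with $|c_j|\leq m^b$. In characteristic $p$, they are polynomials in $\F_p[\varpi]$ of degree at most $b\log_pm$. To the six unknowns of a rank constraint with $z=rb$ and $y=rb'$, assign the sets
$$E(r,b),\quad E(r+1,b),\quad E(1,b'),\quad E(1,b'),\quad E(1,2b'),\quad E(r,b+b').$$
If instead $b=b'=y=0$, use the same list with $r=\lceil\sqrt{\log m}\,\rceil$ and with $z/r$ in place of $b$. To every other unknown $u_i$, assign $E(1,u_i)$. The set $E_i$ assigned to $u_i$ has $m^{u_i+o(1)}$ elements.

Let $A_a$ be the image of $\prod_iE_i^2$ under $\pi_a$. A form of index $i$, or a test with first summand $X_i$, takes its values in $E_i$ with the range of each coefficient enlarged by a bounded factor. The same is true of bounded sums and differences of these values. Such an enlargement multiplies the cardinality by $e^{O(r)}=m^{o(1)}$. So these maps have limiting exponent $u_i$, the vectors have $u_J=w_J$, and we may take $\eta=2\sum_iu_i$. Hence $\varepsilon_0=0$ in (\ref{cost2:eq}).
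\end{proofclaim}

With Lemma \ref{dio:lem}, this gives $ii)$. Finally, dividing every $w_a$ by an integer $M$ amounts to replacing $m$ by $m^M$, and it divides all costs by $M$. Taking $M\geq\max(12,2\theta)$ gives $i)$ and the bounds on $w_a$ and $\theta$.
\end{proof}

\section{VC-density of constructible classifiers}\label{vc:sec}

Regard a point of $\CX$ as the labelled set of its components. The growth function of the resulting family counts the points of $\CX$ on Cartesian products. It also counts partial traces, in which some components lie outside the sample, and these may be far more numerous. We construct a larger family in which omitting a component never pays. Balanced trees serve a similar purpose in the work of Bukh and Conlon \cite{BC}. Put $\chi:=1$ in characteristic $0$ and $\chi:=0$ otherwise.

\subsection{A bilinear form that rarely vanishes}

We use the complex Szemer\'edi--Trotter Theorem \cite{Toth,Zahl}: given $n$ points of $\C^2$ and $r\geq2$, there are $O(n^2/r^3+n/r)$ lines containing at least $r$ of them. It holds in every field of characteristic $0$, since finitely generated subfields embed in $\C$. The decoupling below is standard in bilinear Littlewood--Offord theory (cf. \cite{Costello}). Estimates of the form (\ref{energy:eq}) are due to Roche-Newton and Rudnev \cite{RNR}; see also \cite{MRS}.

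\begin{lemma}\label{bil:lem}
Given positive integers $k',k$, one can compute a bilinear form $B_{k',k}(x,y)$, with coefficients $0$ and $1$, in vectors $x_1,\ldots,x_s\in K^{k'}$ and $y_1,\ldots,y_s\in K^k$, with the following property. Let $2\leq N\leq M\leq N^3$ be integers. Suppose the $x_i$ and $y_j$ are independent and uniform on sets of at least $M^{k'}$ and $N^k$ points, respectively. Then
$$\sup_{z\in K}\Prob[B_{k',k}(x,y)=z]=O_{k',k}\left(\frac{\log N}{MN^\chi}\right).$$
\end{lemma}

\begin{proof}
Choose $s_0$ and a map $\omega:[s_0]^2\to[k']\times[k]$ such that, for all lists $(a_i)\in[k']^{s_0}$ and $(b_j)\in[k]^{s_0}$, some pair $(i,j)$ has $\omega(i,j)=(a_i,b_j)$. A random map works as soon as $(kk')^{s_0}(1-1/(kk'))^{s_0^2}<1$, so one can be found by search. A \emph{block} is the form $\sum_{i,j}x_{i,\omega_1(i,j)}y_{j,\omega_2(i,j)}$. Let $B_{k',k}$ be the sum of $16$ blocks in disjoint variables.

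Consider the law of one $x_i$. Call a value of a coordinate heavy if its probability exceeds $1/M$. Put a point in class $a$ if its first non-heavy coordinate is the $a$-th, and in class $1$ if all its coordinates are heavy. Each coordinate has fewer than $M$ heavy values. So the points of the last kind with a given first coordinate have total mass at most $M^{k'-1}M^{-k'}$. Thus, on class $a$, the $a$-th marginal has all its atoms at most $1/M$.

Such a measure is dominated by a mixture of probability measures whose $a$-th marginal is uniform on $M$ points. The same argument applies to each $y_j$. At the price of a constant factor, we may therefore assume that every $x_i$ has a coordinate that is uniform on $M$ points, and every $y_j$ has one that is uniform on $N$ points.

By the choice of $\omega$, each block contains the product $XY$ of two such coordinates. Condition on all vectors except the $32$ containing these coordinates. The blocks become independent variables of the form $XY+F_1(x_i)+F_2(y_j)$. For an additive character $\phi$ of $K$, two applications of the Cauchy--Schwarz Inequality give
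$$\big|\E\,\phi\big(XY+F_1(x_i)+F_2(y_j)\big)\big|^4\leq\E\,\phi(\xi),\qquad\xi:=(X-X')(Y-Y').$$
By Fourier inversion on the discrete group $K$ and H\"older's Inequality, it suffices to bound $\Prob[\xi_1+\cdots+\xi_4=0]$ for independent copies of $\xi$.

If one of the four differences $Y-Y'$ is non-zero, the sum vanishes with conditional probability at most $1/M$. This gives the bound $1/M+N^{-4}$, which settles the case $\chi=0$.

In characteristic $0$, the pair $(X,Y)$ ranges over a grid of $n=MN$ points. For $\lambda\neq0$, let $e(\lambda)$ count the ordered pairs of grid points with $x-x'=\lambda(y-y')\neq0$. A line in such a direction contains at most $N\leq\sqrt n$ grid points. By the Szemer\'edi--Trotter Theorem, the sum of $e(\lambda)$ over any $j$ directions is
$$O\Big(\sum_{r=2,4,8,\ldots}\min(jnr,\,n^2/r)\Big)=O(j^{1/2}n^{3/2}).$$
Hence the $j$-th largest value of $e$ is $O(j^{-1/2}n^{3/2})$. Rearranging $\xi_1=\xi_2$ as an equality of two quotients, we find
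\begin{equation}\label{energy:eq}
\Prob[\xi_1=\xi_2\neq0]=n^{-4}\sum_\lambda e(\lambda)^2=O(\log n/n).
\end{equation}
By Cauchy--Schwarz, this also bounds the probability that $\xi_1,\xi_2$ are both non-zero and have a prescribed sum. If $\xi_1+\cdots+\xi_4=0$, then either two of the terms are non-zero or all four vanish. The latter event has probability at most $(2/N)^4\leq16/n$.
\end{proof}

\subsection{From counting problems to growth functions}

\begin{proposition}\label{transfer:prop}
Given a counting problem over $\Z[\varpi,t]$ with all $w_a\leq1/2$, and $\theta\in\Q$, one can compute an algebraic family $\scrH$ of finite sets and a number $\nu_0\in\theta+\Z$ such that:
\begin{enumerate}
\item If all configurations have cost at least $\theta'$, where $\theta'\leq1/2$, then $G(\scrH,m)\leq m^{\nu_0-\theta'+o(1)}$.
\item If $\theta'$ is an attained cost, then $G(\scrH,m)\geq m^{\nu_0-\theta'-o(1)}$.
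\end{enumerate}
If the equations of $\CX$ have degree at most $2$, so do those of the parameter set.
\end{proposition}

\begin{proof}
Choose $k\geq4$ such that all $k_a:=k(1-w_a)$ and $g_a:=\lambda_ak_a$ are integers. Put $h:=(1+\chi)/k\leq1/2$. For each $a$, take $g_a$ equations of the form
$$B_{k,k}(x,y)+B_{k_a,k}(z,\tilde y)=0.$$
Take also $g_0$ equations $B_{k,k}(x,y)=0$. Each of these $g:=g_0+\sum_ag_a$ equations has its own variables.

Each vector $x_i$, $y_j$ or $\tilde y_j$ is called a \emph{slot}. Each vector $z_i$ in an equation attached to $a$ is paired with a new vector $U\in K^{d_a}$, and the pair $(z_i,U)$ is a \emph{slot of type $a$}. Let $\Sigma_a$ be the sum of the vectors $U$ in all slots of type $a$. Let $\Omega$ be the set defined by the $g$ bilinear equations and the condition $(\Sigma_a)_a\in\CX$.

Number the slots $1,\ldots,R$. To $\omega=(\omega_1,\ldots,\omega_R)\in\Omega$, associate the set of the $R$ points $(t^r,\omega_r)$, padded with zeros to a common length. This defines an algebraic family $\scrH$. Put $\nu_0:=R-gh$. The number
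$$\sum_ag_ah=(1+\chi)\sum_a\lambda_a(1-w_a)$$
does not depend on $k$. So, for sufficiently divisible $k$, we can choose $g_0$ such that $\nu_0\in\theta+\Z$.

A sample of $m$ points offers at most $m$ values for each slot. A trace records which slots of $\omega$ lie in the sample, and their values.

\begin{claim}
At most $m^{\nu_0-1/2+o(1)}$ traces miss some slot.
\end{claim}

\begin{proofclaim}
Fix a set of $j\geq1$ missing slots. At least $g-j$ bilinear equations involve none of them. Enlarge the set of values of every other slot to $m$ points, and choose the values uniformly and independently. Lemma \ref{bil:lem}, applied to $B_{k,k}$ with $M=N=\lfloor m^{1/k}\rfloor$, shows that each of these equations holds with probability at most $m^{-h+o(1)}$. The events are independent. So the number of traces is at most
$$m^{R-j-(g-j)h+o(1)}=m^{\nu_0-j(1-h)+o(1)},$$
and $j(1-h)\geq1/2$.
\end{proofclaim}

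\begin{claim}
Under the hypothesis of $i)$, at most $m^{\nu_0-\theta'+o(1)}$ traces contain every slot.
\end{claim}

\begin{proofclaim}
In each slot $(z,U)$, divide the sample values into $O(\log m)$ classes according to the dyadic size of the fibre over $U$. It suffices to treat one class in each such slot. If a class has $m^u$ values of $U$, its fibres have at most $2m^{1-u}$ points. Enlarge each fibre to $\lceil2m^{1-u}\rceil$ points, and enlarge the set of values of every other slot to $m$ points. The number of traces is then at most $(3m)^R$ times the probability that independent uniform values of the slots lie in $\Omega$.

Let $u_a$ be the minimum of $w_a$ and the largest exponent $u$ among the slots of type $a$. Condition on all the vectors $U$. The bilinear equations remain independent, and each one attached to $a$ holds with probability at most
\begin{equation}\label{gadget:eq}
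m^{-h-(w_a-u_a)/k_a+o(1)}.
\end{equation}
Indeed, if $u_a=w_a$, apply Lemma \ref{bil:lem} to $B_{k,k}$. Otherwise apply it to $B_{k_a,k}$ with $N=\lfloor m^{1/k}\rfloor$ and $M=\lfloor m^{(1-u_a)/k_a}\rfloor$, noting that
$$\frac{1-u_a}{k_a}=\frac1k+\frac{w_a-u_a}{k_a}\leq\frac2k.$$
Thus all $g$ equations hold with conditional probability at most $m^{-gh-\sum_a\lambda_a(w_a-u_a)+o(1)}$.

The sums $\Sigma_a$ are independent. Fix all summands of $\Sigma_a$ except one with the largest range. We see that the law of $\Sigma_a$ is a mixture of uniform laws on sets of $\lfloor m^{u_a}\rfloor$ points. The lower bound on the cost therefore gives
$$\Prob[(\Sigma_a)_a\in\CX]\leq m^{-\theta'+\sum_a\lambda_a(w_a-u_a)+o(1)}.$$
Multiplying the two probability bounds proves the claim.
\end{proofclaim}

The two claims prove $i)$. For $ii)$, take sets $A_a$ and numbers $u_a,\eta$ that attain $\theta'$. Let $s_a$ be the number of slots of type $a$. Let $U$ range over $A_a-(s_a-1)A_a$ in one of these slots, and over $A_a$ in the others. Among these choices, the proportion with $(\Sigma_a)_a\in\CX$ is at least $m^{\eta-\sum_au_a-o(1)}$.

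For an equation attached to $a$, take $N$ and $M$ as above. For the $g_0$ other equations, take $M=N$.

In characteristic $0$, let the coordinates of $z$ range over the integers in $[-M,M]$, and the other coordinates over the integers in $[-N,N]$. For fixed $y,\tilde y$, the left-hand side of the equation is a linear form in $(x,z)$ with $O(MN)$ values. Take a largest fibre of this form among the points with non-negative coordinates, and subtract one of its points from all of them. This shows that the proportion of solutions is at least a constant times $1/(MN)$.

In characteristic $p$, let the coordinates of $z$ range over a finite subfield of size between $M$ and $pM$. Let the other coordinates range over an $\F_p$-subspace of that field of size between $N$ and $pN$. For fixed $y,\tilde y$, the solutions form the kernel of an additive map to the subfield. So their proportion is at least $1/(pM)$.

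In both cases the proportion matches (\ref{gadget:eq}). Every slot has $m^{1+o(1)}$ values, and we obtain at least $m^{\nu_0-\theta'-o(1)}$ distinct traces. Since $G(\scrH,\cdot)$ is non-decreasing, $ii)$ follows.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main:thm}]
Apply Proposition \ref{transfer:prop} to the counting problem and the number $\theta$ of Proposition \ref{count:prop}. Put $\nu:=\nu_0-\theta\in\Z$. Every configuration has cost at least $\theta-1/(2\mu(q))$, and $\theta$ is attained. Hence
$$m^{\nu-o(1)}\leq G(\scrH,m)\leq m^{\nu+1/(2\mu(q))+o(1)}.$$
If $\mu(q)=\infty$, the two exponents agree. If $\mu(q)<\infty$, a cost smaller than $\theta$ is attained, and so $\vc(\scrH)>\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{main:cor}]
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, the set of $q$ with $\mu(q)=\infty$ is not recursively enumerable. By Theorem \ref{main:thm}, the condition $\mu(q)=\infty$ is equivalent to $\vc(\scrH)\in\Z$, and also to $\vc(\scrH)\leq\nu$. This proves $i)$. A computable bound $b>0$ as in $ii)$ would give $\mu(q)\leq1/(2b)$ for every solvable $q$. A finite search would then decide solvability.
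\end{proof}

\begin{remark}
Over $\R$, a finite set $\{p_1,\ldots,p_R\}$ is the zero set of $f(x)=\prod_r\|x-p_r\|_2^2$, and complementation preserves the growth function. So Corollary \ref{main:cor} also holds for real classifiers of the form $f_\omega(x)\neq0$, where $f$ is a single polynomial and $\omega$ ranges over an algebraic set. These are the real counterparts of the classes of distinguished open sets studied in \cite{PS}.
\end{remark}

\end{document}
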